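# Generated Controls on Fractured Grids: A Half-Dimension Barrier for Anisotropic Instrumental Heat Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A control-function estimator hands a first-stage residual to an outcome regression, so errors near first-stage discontinuities are passed downstream. Wu et al. proposed Adaptive Anisotropic Instrumental Heat Flow (A-IHF), which weakens graph edges with large pilot contrasts before smoothing. Their rate theorem is conditional on the learned graph being close to one cut along the true boundaries. We determine what the method achieves without that condition when the $n$ features form a periodic $m$-dimensional grid, the first stage is piecewise Lipschitz, the noise is Gaussian, and the neighborhood size satisfies $\log n\ll K=n^{o(1)}$. For $m=2,3,4$, the best worst-case squared projective error is $n^{-1/(m+1/2)+o(1)}$. The lower bound holds simultaneously for all pilot times, all smoothing strengths, and all conductance scales above a fixed positive percentile, so it also binds an oracle that knows the true control. An explicit tuning attains the exponent. For $m=2$, its conductance scale can be any fixed percentile in $[68.3,100)$. On the same class, monotone fixed-graph filters cannot improve on $n^{-1/(m+1)}$, while total variation denoising attains $n^{-1/m}$ up to logarithms. In this setting, A-IHF recovers exactly half of the dimension that separates these two rates.

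**Keywords:** anisotropic diffusion, generated controls, graph resolvents, lower bounds, piecewise-smooth regression

## 1. Introduction

When one estimator supplies a regressor to another, its errors become part of the second model. In control-function instrumental variables, the treatment is $X=g(Z)+U$, and the outcome regression conditions on an estimate of $U$ [2]. If $g$ jumps across unknown boundaries, an isotropic smoother leaves part of each jump in that estimate.

Wu, Chen, Xie, Lian and Chen [1] address this with A-IHF. The method smooths the treatment once, lowers the conductance of edges on which this pilot changes sharply, and smooths again on the reweighted graph. They prove a barrier for monotone filters on a fixed graph and give a three-node example in which a suitable reweighting escapes it. Their rate theorem contains a term for the distance between the learned graph and a correctly separated one, and they leave its control open. With their graph-approximation terms dropped, the theorem would give squared error $n^{-1/m+o(1)}$ for piecewise Lipschitz first stages when $m\ge2$ and $K=n^{o(1)}$.

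This paper studies how much of that gain the algorithm can deliver on a regular grid. The main difficulty is that the conductances depend on the noise, so the bias–variance calculus of linear smoothers does not apply. A lower bound must also survive arbitrary rescaling of the control and tuning after the data are seen.

We prove three results. All assume a periodic grid, Gaussian noise, and $\log n\ll K=n^{o(1)}$.

- **A barrier for adaptive conductance.** For $m=2,3,4$, one sequence of first stages with flat boundaries and a constant jump size forces squared projective error $n^{-1/(m+1/2)}$, up to an arbitrarily small power of $n$. It does so for every pilot time, every smoothing strength, and every conductance scale above a fixed positive percentile. The bound extends to $m\ge5$ if $K\gg(\log n)^{m/4}$.
- **A matching rate with no condition on the learned graph.** For $m=2,3,4$, an explicit tuning attains this exponent uniformly over piecewise Lipschitz first stages. For $m=2$, the percentiles 70, 80 and 90 used in [1] all suffice, once the two smoothing parameters are rescaled with $n$.
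- **Two polynomial separations.** In these dimensions, the worst-case rate of tuned A-IHF is polynomially better than that of monotone fixed-graph filters, even with oracle gains. It is polynomially worse than that of total variation denoising.

## 2. Related Work

**Anisotropic diffusion.** Edgewise conductances and a percentile threshold go back to Perona and Malik [3]. Catté et al. [4] compute conductance from a presmoothed image. The smoother in A-IHF can be viewed as one semi-implicit step of such a scheme. We know of no earlier matching risk bounds for this step.

**Rates for edge-preserving filters.** The minimax squared-error exponent for images with Lipschitz boundaries is $1/m$ [5], whereas linear kernel smoothing has exponent $1/(m+1)$ [7]. Lower bounds for particular nonlinear filters are the closest precedents for our work. At a constant noise level in two dimensions, the median filter [6] and a semi-oracle Yaroslavsky filter [8] have the linear exponent $1/3$, while nonlocal means reaches $1/2$ up to logarithms [8]. Those estimators use explicit windows or weights. A resolvent transports mass along whole paths, and the exponent found here arises from that transport.

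**Graph regularization.** Laplacian smoothing is minimax over first-order Sobolev classes up to dimension four, with a logarithmic loss in dimension four [11]. It is suboptimal over total variation classes [10], where total variation denoising is nearly optimal [9, 10]. In all these results the graph is independent of the noise.

**Random conductances.** Our variance bound borrows from stochastic homogenization the idea of applying a Poincaré inequality to the solution of an elliptic equation [12, 13]. It also uses a small-contrast perturbation in the manner of Meyers [14]. The path and flow estimates are standard electrical-network arguments [15].

**Positioning.** Table 1 places the result between the two benchmarks.

*Table 1. Worst-case squared projective error under Assumptions 1 and 2, for $m=2,3,4$.*

| First stage | Error | Source |
|---|---|---|
| Monotone fixed-graph filter, oracle gains | at least $cn^{-1/(m+1)}$ | Proposition 5(a) |
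| **A-IHF, best tuning in $\mathcal T(\pi_0)$** | $n^{-1/(m+1/2)+o(1)}$ | Theorems 3 and 4 |
| Total variation denoising | $O_p(n^{-1/m}\log^2n)$ | [9] |

## 3. Problem Formulation

### 3.1 Design and Target

**Assumption 1 (Grid design and additive first stage).** Fix $m\ge2$ and let $n=N^m$. Observations are indexed by $z\in(\mathbb Z/N\mathbb Z)^m$, with features $z/N$ on the flat torus. The treatment vector is $x=g+u$, where $g$ is deterministic and the control $u$ has independent $N(0,1)$ entries.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors. The piecewise Lipschitz class $\mathcal G_N(B)$ consists of those $g$ with $\|g\|_\infty\le B$ for which some vertex set $F$ satisfies

$$
|g(z+\mathbf e_j)-g(z)|\le B/N\quad(z\notin F,\ j\le m),
$$

$$
\#\{z:\operatorname{dist}(z,F)\le t\}\le BtN^{m-1}\quad(t\ge1).
$$

We use the loss of [1]. Let $M_{\hat v}$ project onto the orthogonal complement of $\mathbf 1$ and a generated control $\hat v$. With $u^c=u-\bar u\mathbf 1$ and $\|\cdot\|$ the Euclidean norm, the squared projective error is

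$$
p_n(\hat v)=\|M_{\hat v}u\|^2/\|u^c\|^2 .
$$

Since $\|M_{\hat v}u\|\le\|\hat v-u\|$, we prove the lower bound for projective error and the upper bound for Euclidean error. Each then holds for both losses.

**Assumption 2 (Local graph).** Each $z$ is joined to its $K$ nearest neighbors $z+y$, $0<|y|\le r$, where $K/\log n\to\infty$ and $K=n^{o(1)}$. The affinities satisfy $A_y=A_{-y}$, $\sum_yA_y=1$, and $a_0\le KA_y\le1/a_0$ for a constant $a_0>0$.

The radial-basis affinities of [1] have this form after a normalization that does not change the algorithm.

### 3.2 The Estimator and Its Tuning Set

Orient the edge set $E$ and let $\nabla$ be its incidence matrix. For edge weights $W$, write $L_W=\nabla^\top\operatorname{diag}(W)\nabla$ and let $\bar d_W$ be the mean weighted degree. With pilot time $\tau$, conductance scale $\gamma$ and smoothing strength $\lambda$, A-IHF computes

$$
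P=(I+\tau L_A)^{-1},\qquad W_e=A_e\exp\{-(\nabla_ePx)^2/\gamma\},
$$

$$
S=(I+\lambda L_W/\bar d_W)^{-1},\qquad \hat g=Sx,\qquad \hat v=x-\hat g .
$$

We omit the optional sparsifying cutoff of [1].

For $\pi_0\in(0,1)$, let $\mathcal T(\pi_0)$ be the random set of all $\tau\ge0$, $\lambda>0$ and $\gamma\in(0,\infty]$ such that at least a fraction $\pi_0$ of the edges have $(\nabla_ePx)^2\le\gamma$. It contains the percentile rule at every level from $100\pi_0$ upward, with or without the numerical floor of [1]. It also contains isotropic smoothing, which is the case $\gamma=\infty$. A bound that is uniform over $\mathcal T(\pi_0)$ applies to fixed, observational and oracle selection of these three parameters.

## 4. A Barrier for Treatment-Adaptive Conductance

Proofs are collected in the appendix.

**Theorem 3 (Half-dimension barrier).** *Suppose Assumptions 1 and 2 hold. If $m\ge5$, suppose also that $K/(\log n)^{m/4}\to\infty$. Fix $\pi_0\in(0,1)$, $\Delta>0$ and $\delta>0$. There are $B_0=B_0(m,\Delta)$ and first stages $g_n\in\mathcal G_N(B_0)$ such that*

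$$
\mathbb P\Big\{\inf_{(\tau,\lambda,\gamma)\in\mathcal T(\pi_0)}p_n(\hat v)\ \ge\ n^{-1/(m+1/2)-\delta}\Big\}\to1 .
$$

*Each $g_n$ is smooth on three regions with a bounded number of flat faces, and each jump has size $\Delta$.*

The example is explicit. Fix $0<\epsilon<\min\{\delta/7,\,1/(100m)\}$ and put

$$
w=\lfloor N^{1/(2m+1)}\rfloor,\qquad d=\lfloor wN^{-2\epsilon}\rfloor,\qquad \ell=dw,\qquad H=\lfloor N^{1-\epsilon}\rfloor .
$$

Let $z^*=\lfloor N/2\rfloor\mathbf e_m$ and $\nu_j=(2\lceil r\rceil+1)^{j-1}$, so that $\nu\cdot y\ne0$ for every edge direction $y$. Taking coordinates in $\{0,\dots,N-1\}$, define a thin tilted plate and a half-cube by

$$
\Sigma=\{z:\ 0\le z_m\le N/(4w),\ \ 0\le z_1-wz_m<\ell\},
$$

$$
\Omega=\{z^*+y:\ \|y\|_\infty\le H,\ \ \nu\cdot y\ge0\}.
$$

The first stage is

$$
g=g_0+\Delta\mathbf 1_\Sigma-\Delta\mathbf 1_\Omega,\qquad g_0(z)=\cos(2\pi z_m/N)-1 . \tag{1}
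$$

Its empirical variance tends to $1/2$, so the instrument is strong.

In outline, the obstruction works as follows. The plate has thickness about $w$ and slope $1/w$, so a lattice row stays inside it for about $w^2$ steps. Along a row, the plate produces pilot contrasts too small for the conductance rule to cut. If $\lambda$ exceeds about $w^4$, diffusion along the rows erases the plate, at a cost of about $w/N$. If $\lambda$ is smaller, the fit absorbs the part of $u$ with wavelength above $w^2$, at a cost of about $w^{-2m}$. The choice of $w$ balances the two:

$$
w/N\asymp w^{-2m}\asymp n^{-1/(m+1/2)} . \tag{2}
$$

The half-cube and the cosine handle longer pilot times. They force the conductance scale to be so large that the weights cannot respond to the low-frequency part of $u$.

## 5. Attainable Rates and Benchmarks

**Theorem 4 (Matching rate).** *Suppose Assumptions 1 and 2 hold with $m\in\{2,3,4\}$. Set $\tau=w^2$ and $\lambda=\tau^2$, where $w=\lfloor N^{1/(2m+1)}\rfloor$. Choose $\gamma$ in one of two ways:*

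*(a) $\gamma=K^{C_0}/(1+\tau)^2$, for a sufficiently large constant $C_0=C_0(m)$;*

*(b) when $m=2$, the empirical $p$-th percentile of all squared pilot contrasts, for a fixed $p$ with $\mathbb P\{|N(0,1)|\le1\}<p/100<1$.*

*Then, for every $B$ and every $\delta>0$,*

$$
\sup_{g\in\mathcal G_N(B)}\mathbb P\Big\{n^{-1}\|\hat v-u\|^2>n^{-1/(m+1/2)+\delta}\Big\}\to0 .
$$

*The tuning in (a) belongs to $\mathcal T(\pi_0)$ with probability tending to one, for each $\pi_0\in(0,1)$.*

For $m=2,3,4$ and $B\ge B_0$, Theorems 3 and 4 identify the worst-case exponent exactly. The upper bound never shows that the learned graph separates the regions. It uses only that the weighted squared contrast on an edge is at most of order $\gamma$.

**Proposition 5 (Benchmarks).** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $g=\Delta\mathbf 1\{z_m<N/2\}$. There is $c>0$ such that, with probability tending to one, $p_n(f(L_A)x)\ge cn^{-1/(m+1)}$ for all nondecreasing $f$ with $f(0)=0$.*

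*(b) (Hütter and Rigollet [9].) The residual of total variation denoising on the nearest-neighbor grid has $p_n=O_p(n^{-1/m}\log^2n)$, uniformly over $\mathcal G_N(B)$.*

Part (a) gives an order to the monotone-filter barrier of [1], and Theorem 4 crosses that barrier with conductances learned from data. Part (b) shows that the loss in Theorem 3 is caused by the algorithm, since the example (1) admits a polynomially better first stage.

## 6. Limitations

The lower bound uses lattice rows. The rate theorem of [1] is stated for random features, and we do not settle its open condition for that design. Our result shows that a uniform $n^{-1/m+o(1)}$ guarantee for A-IHF cannot follow from design properties that the grid also has.

We do not treat $m=1$, which is the intrinsic dimension of the synthetic benchmark in [1]. We also do not treat bounded or polynomially large $K$, and we make no sharpness claim for $m\ge5$. The hard first stage changes with $n$, as is usual for worst-case bounds.

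The attaining values of $\tau$ and $\lambda$ are prescribed rather than chosen by the selector of [1]. For $m=3,4$, the attaining conductance scale is not a fixed percentile. Finally, the theorems concern recovery of the control. A lower bound on projective error does not by itself bound the error of a linear second-stage coefficient from below.

## 7. Conclusion

On grids of dimension two to four, with Gaussian noise and $\log n\ll K=n^{o(1)}$, optimally tuned A-IHF has worst-case exponent $1/(m+1/2)$. It gains a power of $n$ over monotone fixed-graph filters and remains a power of $n$ behind total variation denoising. The gap arises because a long path can cross a boundary without any one of its edges showing a large contrast. Closing it requires more than a better choice of pilot time, smoothing strength, or percentile above a fixed level.

## Appendix A. Proofs

### A.1 Notation

"Whp" means with probability tending to one. Constants $c,C>0$ never depend on the tuning, and all $o(\cdot)$ terms are uniform in it. We write $a\preccurlyeq b$ if $a\le K^{C(m)}b$ for large $n$. Since $K\asymp r^m$ and $K\gg\log n$, this absorbs constants and powers of $r$ and $\log n$, and it costs only a factor $n^{o(1)}$.

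Rescale the tuning by setting

$$
\mu=\frac1{1+\tau},\qquad Q=Q_\mu=\mu^{-1}P=\{\mu I+(1-\mu)L_A\}^{-1},\qquad h=\min\{\mu^{-1/2},N\},
$$

$$
D=\nabla Qx,\qquad \Gamma=\gamma/\mu^2,\qquad \Lambda=\lambda/\bar d_W .
$$

Then $W_e=A_e\exp(-D_e^2/\Gamma)$ and $S=(I+\Lambda L_W)^{-1}$. Let $\mathcal E_W(f)=f^\top L_Wf$, let $\nabla_yf=f(\cdot+y)-f$, and let $\delta_0$ be the point mass at the origin.

The matrix $S$ is nonnegative with unit row sums, and $0\preceq L_W\preceq L_A\preceq2I$. Hence

$$
\|\operatorname{diag}(W)^{1/2}\nabla S\|_{\rm op}^2\le\max_{0\le t\le2}\frac t{(1+\Lambda t)^2}\le\frac3{1+\Lambda}. \tag{3}
$$

The rescaled residual operator $T_W=(1+\Lambda)L_WS=(1+1/\Lambda)(I-S)$ satisfies

$$
\tfrac12L_W\preceq T_W\preceq2I,\qquad T_W\preceq(1+\Lambda)L_A . \tag{4}
$$

We use freely that, whp, $\|u\|_\infty\le C\sqrt{\log N}$, $\bar u=o(1)$, and $n/2\le\|u^c\|^2\le\|u\|^2\le2n$.

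### A.2 Pilot Estimates

Let $a(\xi)=\sum_yA_y\cos(\xi\cdot y)$. The Fourier symbol of $Q$ is $q(\xi)=\{1-(1-\mu)a(\xi)\}^{-1}$. For $\xi\in[-\pi,\pi]^m$,

$$
c\min\{1,r^2|\xi|^2\}\le1-a(\xi)\le r^2|\xi|^2,\qquad 0<q(\xi)\le\min\{\mu^{-1},\,C+C(r|\xi|)^{-2}\}. \tag{5}
$$

For the first inequality, restrict $\sum_yA_y(1-\cos\xi\cdot y)$ to an inscribed cube and use $A_y\ge a_0/K$. The average of $\cos(\xi\cdot y)$ over that cube is a product of normalized Dirichlet kernels. It follows from (5) that $\mu\mapsto\nabla Q_\mu$ is $n^C$-Lipschitz on $(0,1]$ in operator norm.

**Lemma 6 (Pilot kernel).** *The following hold uniformly in $\mu\in(0,1]$ and in edge directions $y,y'$.*

*(a) $P\delta_0$ is the law modulo $N$ of a symmetric random vector $\Xi\in\mathbb Z^m$ with characteristic function $\mu q$, and $\mathbb P(|\Xi|>t)\le Ce^{-ct\sqrt\mu/r}$.*

*(b) $\|\nabla_y\nabla_{y'}Q\delta_0\|_1+\|\nabla_yQ\delta_0\|_{m/(m-1)}\preccurlyeq1$.*

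*(c) If $m\le4$ and $\mu\ge N^{-2}$, then $\|Q\delta_0\|+\|\nabla_yQ\delta_0\|_{2m/(m+2)}\preccurlyeq h^{2-m/2}$.*

*(d) $\|\nabla Qf\|_\infty\preccurlyeq\max_{z_1,\dots,z_{m-1}}\sum_{z_m}|f(z)|$ for every $f$.*

*(e) If $\mu\ge N^{-2}$, the $(z_1,z_m)$-marginal of $Q\delta_0$ is at most $C(1+r^{-2}\log N)$.*

*Proof.* We have $P=\mu\sum_{j\ge0}(1-\mu)^j(I-L_A)^j$. Thus $\Xi$ is a walk with step law $A$, stopped at a geometric time. For small $c$, summing this series gives $\mathbb E\exp(c\sqrt\mu\,\Xi_i/r)\le2$ for each coordinate, which proves (a). Part (e) follows from two-dimensional Fourier inversion and (5).

Parts (b)–(d) are immediate for $\mu\ge1/2$, since then $\|Q\delta_0\|_1\le2$. Suppose $\mu<1/2$. Write $L_A=(a_0/K)L_{\rm nn}+L'$, where $L_{\rm nn}$ is the unit-weight nearest-neighbor Laplacian and $L'$ is a translation-invariant Laplacian with nonnegative weights. The semigroup of $L'$ consists of averages of translations, so it contracts every translation-invariant seminorm. Writing $Q$ as an integral of the heat semigroup therefore gives, for any such seminorm,

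$$
|||Q\delta_0|||\le CK\int_0^\infty e^{-\mu t}\,|||\omega_t^{\otimes m}|||\,dt,
$$

where $\omega_t$ is the heat kernel of the $N$-cycle. With $\partial$ the unit difference, the Fourier series and unimodality of $\omega_t$ give the standard bounds

$$
\|\omega_t\|_\infty\le C\{(1+t)^{-1/2}+N^{-1}\},\qquad \|\partial\omega_t\|_1\le C(1+t)^{-1/2}e^{-ct/N^2}.
$$

By the semigroup property and Young's inequality, any $j\in\{1,2\}$ coordinate differences of $\omega_t^{\otimes m}$ have $s$-norm at most

$$
C(1+t)^{-j/2-(m/2)(1-1/s)}e^{-ct/N^2}.
$$

Also $\|\omega_t^{\otimes m}\|\le C\{(1+t)^{-m/4}+N^{-m/2}\}$. Each $\nabla_y$ is a sum of at most $mr$ shifted coordinate differences, so integration proves (b) and (c).

For (d), use the norm $\sum_{z_1,\dots,z_{m-1}}\max_{z_m}|\cdot|$. In this norm, a first difference of $\omega_t^{\otimes m}$ is at most $C(1+t)^{-1}e^{-ct/N^2}$. ∎

**Lemma 7 (The pilot preserves noise contrasts).** *Let $Z_\mu=\nabla Q_\mu u-\nabla u$. Each entry of $Z_\mu$ has variance at most $C(\log N)/K$. Whp,*

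$$
\sup_\mu\|Z_\mu\|_\infty=o(\sqrt{\log N}),\qquad \sup_\mu\|Z_\mu\|^2=o(|E|).
$$

*Proof.* We have $Q-I=(1-\mu)(I-L_A)Q$. By (5), the symbol of $\nabla_y(Q-I)$ is bounded in modulus by

$$
C|a(\xi)|+C(r|\xi|)^{-1}\mathbf 1\{0<r|\xi|\le1\}.
$$

This bound does not depend on $\mu$. Its mean square over the $n$ frequencies is at most $C\sum_yA_y^2+Cr^{-m}\log N\le C(\log N)/K=o(1)$. This gives the variance bound. Parseval's identity and Markov's inequality give the bound on $\|Z_\mu\|$. A Gaussian union bound over the edges and a polynomial net in $\mu$ gives the bound on $\|Z_\mu\|_\infty$. ∎

### A.3 Low-Frequency Attenuation

The next lemma takes the place of the variance lower bound for a linear smoother.

**Lemma 8 (Adaptive weights cannot restore low frequencies).** *Let $\|g\|_\infty\le B$, fix $\epsilon>0$, and let $R\in[N^\epsilon,N^{1/2}]$ be deterministic. Whp, every $(\mu,\Gamma,\Lambda,\alpha)$ with*

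$$
1+\Lambda\le N^{-\epsilon}R^2,\qquad \min\{h^2/R,\,R\}\le N^{-\epsilon}\sqrt\Gamma,\qquad |\alpha|\le\log N \tag{6}
$$

*satisfies $\|u^c-\alpha T_Wx\|^2\ge nR^{-m}/\log N$.*

*Proof.* Under (6), the parameters $(\mu,\Gamma^{-1/2},\Lambda,\alpha)$ are bounded by $N$. When $\|u\|^2\le2n$, the vector $\alpha T_Wx$ is an $n^C$-Lipschitz function of them. It therefore suffices to prove the bound, with an extra factor 4, on a deterministic net of $n^C$ quadruples satisfying (6). Fix one of them.

Let $\mathcal V$ be the space of real vectors with Fourier support in $1/R\le|\xi|\le2/R$, and let $\Pi$ project onto it. Put $\theta=R^{-m/2}$ and $k=\dim\mathcal V$, so that $k\asymp n\theta^2\ge N$. By (5) and (6), each entry of $\Gamma^{-1/2}\nabla Q\Pi u$ is Gaussian with standard deviation at most

$$
C\theta\,(r/R)\min\{h^2,R^2\}\,\Gamma^{-1/2}\le Cr\theta N^{-\epsilon}.
$$

Hence, except with probability smaller than every power of $1/n$,

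$$
\|\Gamma^{-1/2}\nabla Q\Pi u\|_\infty\le\theta N^{-\epsilon/2}. \tag{7}
$$

Call $u$ *exceptional* if (7) holds, $\|u\|^2\le2n$, and $\|u^c-\alpha T_Wx\|^2\le4n\theta^2/\log N$. Let $u$ and $u'$ be exceptional with $\psi=u'-u\in\mathcal V$, and use primes for quantities computed from $u'$. We show that $\|\psi\|=o(\sqrt k)$.

By (7), $|D_e-D_e'|/\sqrt\Gamma\le2\theta N^{-\epsilon/2}$. On edges with $|D_e|/\sqrt\Gamma\le\log N$, it follows that

$$
|W_e-W_e'|\le C\theta N^{-\epsilon/2}(\log N)\sqrt{W_eW_e'} .
$$

On the other edges both weights are at most $e^{-(\log N-1)^2}$. Now $T_{W'}-T_W=(1+\Lambda)S'(L_{W'}-L_W)S$. Applying (3) on both sides gives

$$
\|(T_{W'}-T_W)x\|\le C\sqrt k\,N^{-\epsilon/2}\log N .
$$

By (4), (5) and (6),

$$
\|T_{W'}\psi\|^2\le2(1+\Lambda)\mathcal E_A(\psi)\le Cr^2N^{-\epsilon}\|\psi\|^2 .
$$

Since $\psi$ has mean zero,

$$
\psi=(u'^c-\alpha T_{W'}x')-(u^c-\alpha T_Wx)+\alpha(T_{W'}-T_W)x+\alpha T_{W'}\psi .
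$$

The first three terms have norm $o(\sqrt k)$ and the last has norm $o(\|\psi\|)$. Thus $\|\psi\|=o(\sqrt k)$.

Conditional on $(I-\Pi)u$, the exceptional values of $\Pi u$ therefore lie in a ball of radius $o(\sqrt k)$ in $\mathcal V$. A ball of radius $t$ has standard Gaussian measure at most $(et^2/k)^{k/2}$. So $u$ is exceptional with probability at most $e^{-k}$, and a union bound over the net finishes the proof. ∎

### A.4 Proof of Theorem 3

Take $g$ from (1). Its jumps lie within unit distance of a bounded number of hyperplane pieces, so $g\in\mathcal G_N(B_0)$. Also $|\Sigma|\asymp dN^{m-1}$. Call the pilot *short* if $h\le wN^{-\epsilon}$, *long* if $h>N^{9/10}$, and *intermediate* otherwise. None of the high-probability events below depends on the tuning.

**Step 1: signal contrasts.** The cosine is an eigenvector of $Q$, so (5) gives

$$
\nabla Qg_0=\beta N\nabla g_0,\qquad \beta:=q(2\pi\mathbf e_m/N)/N,\qquad \frac{ch^2}{r^2N}\le\beta\le\frac{Ch^2}N . \tag{8}
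$$

Each line in direction $\mathbf e_m$ meets $\Sigma$ in at most $d$ vertices. By Lemma 6(d),

$$
\|\nabla Q\mathbf 1_\Sigma\|_\infty\preccurlyeq d . \tag{9}
$$

For $U\in\{\Sigma,\Omega\}$ and edges at distance at least $N/\log N$ from $U$,

$$
|\nabla_eQ\mathbf 1_U|=o(1+\beta). \tag{10}
$$

If $h\le N/(r\log^3N)$, this follows from Lemma 6(a). Otherwise $\beta\succcurlyeq N$, while Lemma 6(b) and Hölder's inequality give $\|\nabla Q\mathbf 1_U\|_\infty\preccurlyeq|U|^{1/m}\le CN^{1-\epsilon}$.

For a short pilot we also have

$$
\|\nabla_{\mathbf e_1}Q\mathbf 1_\Sigma\|_\infty\le C(1+r^{-2}\log N)=o(\sqrt{\log N}). \tag{11}
$$

Indeed, $\nabla_{\mathbf e_1}\mathbf 1_\Sigma$ depends only on $(z_1,z_m)$. It equals $\pm1$ at points of the form $(iw-1,i)$ or $(iw+\ell-1,i)$ and vanishes elsewhere. Since $w$ divides $\ell$, a disc of radius $w/3$ contains at most two of these points. Lemma 6(e) bounds their contribution, and Lemma 6(a) shows that the rest contribute $o(1)$. The last equality in (11) uses $r^4/\log N\to\infty$, which follows from the hypotheses on $K$.

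**Step 2: the conductance scale.** We claim that whp every tuning in $\mathcal T(\pi_0)$ has

$$
\sqrt\Gamma\ge c(1+\beta),\qquad \mathcal E_W(x)\ge cn . \tag{12}
$$

Put $b_e=N\nabla_eg_0$ and fix a small $\eta>0$. On an edge from $z$ to $z+y$ with $y_m\ne0$, we have $|b_e|\ge4|\sin(\pi(2z_m+y_m)/N)|$. Hence at most a fraction $C\eta+o(1)$ of the edges have $|b_e|\le\eta$. On the remaining edges, a small enough $c=c(\eta)$ gives

$$
\mathbb P\{|\nabla_eu+\beta b_e|\le3c(1+\beta)\}\le\eta\qquad\text{for all }\beta\ge0 .
$$

This follows from the Gaussian tail when $\beta$ is large and from the bounded Gaussian density otherwise.

Changing one entry of $u$ affects a fraction $2/n$ of the edges. Apply the bounded-differences inequality on a polynomial net of $\beta\in[0,CN]$. Whp, for every such $\beta$, at most a fraction $C\eta$ of the edges have $|\nabla_eu+\beta b_e|\le2c(1+\beta)$.

By Lemma 7 and (10), $D_e=\nabla_eu+\beta b_e+o(1+\beta)$ on all but a fraction $o(1)$ of the edges. For small $\eta$, fewer than $\pi_0|E|/2$ edges therefore have $|D_e|\le c(1+\beta)$. This proves the first claim in (12).

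Taking $\mu=1$ shows that fewer than $\pi_0|E|/2$ edges have $|\nabla_ex|\le c$. At least $\pi_0|E|$ edges have $W_e\ge A_e\exp(-1)$. These two facts prove the second claim.

Let $\rho=M_{\hat v}u$. Since $\hat v$ is a positive multiple of $T_Wx$ and has mean zero,

$$
u^c=\alpha T_Wx+\rho \tag{13}
$$

for some $\alpha$. By (4) and (12), $\|T_Wx\|\asymp\sqrt n$, so $|\alpha|\le C$.

Suppose, for a contradiction, that some tuning in $\mathcal T(\pi_0)$ has

$$
\|\rho\|^2\le wN^{m-1-6m\epsilon}. \tag{14}
$$

Then $\|\rho\|^2=o(n)$, so also $|\alpha|\ge c$.

**Step 3: intermediate pilots.** We show that an intermediate pilot must satisfy

$$
h^2/\Gamma\preccurlyeq\log\{N(1+\Lambda)\}. \tag{15}
$$

Consider the band $\mathcal B=\{z^*+y:\|y\|_\infty\le H/2,\ |\nu\cdot y|\le d\}$. Since $\nu_1=1$, we have $|\mathcal B|\succcurlyeq dH^{m-1}$, which exceeds the right side of (14) by a power of $N$.

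By Lemma 6(a), on $\mathcal B$ and its neighbors,

$$
Q\mathbf 1_\Omega(z^*+y)=h^2\,\mathbb P\{\nu\cdot(y+\Xi)\ge0\}+o(1).
$$

Define

$$
\Psi(j)=h^2\,\mathbb P(\nu\cdot\Xi=j)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(jt)\,q(t\nu)\,dt .
$$

We have $(h^{-2}+r^2|\nu|^2t^2)^{-1}\le q(t\nu)\le CK/t^2$, where the upper bound uses only the steps $\pm\mathbf e_1$. Thus $\Psi(0)\succcurlyeq h$ and $\Psi(0)-\Psi(j)\le CK|j|$. Since $d\le hN^{-\epsilon}$, it follows that $\Psi(j)\succcurlyeq h$ for $|j|\le2d$.

No edge direction is orthogonal to $\nu$. So on an edge meeting $\mathcal B$, the contrast of $Q\mathbf 1_\Omega$ is, up to sign and $o(1)$, a nonempty sum of such values $\Psi(j)$. By (8), (9) and Lemma 7, the other contributions to $D_e$ are at most $hN^{-c}$. Hence $|D_e|\succcurlyeq h$ on every edge meeting $\mathcal B$.

Suppose all these edges had $(1+\Lambda)\exp(-D_e^2/\Gamma)\le1/N$. Then $|T_Wx|\le2\|x\|_\infty/N$ on $\mathcal B$, because $\|Sx\|_\infty\le\|x\|_\infty$. By (13), $\rho=u+o(1)$ on $\mathcal B$. Whp this gives $\|\rho\|^2\ge|\mathcal B|/2$, contrary to (14). So some such edge has $D_e^2/\Gamma<\log\{N(1+\Lambda)\}$, which proves (15).

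**Step 4: the case $\Lambda\le w^4$.** Let $R_1=w^2N^\epsilon$ and $R_2=w^2N^{5\epsilon}$. Both lie in $[N^\epsilon,N^{1/2}]$ and satisfy the first condition in (6). One of them satisfies the second:

- For a short pilot, $h^2/R_1\le N^{-3\epsilon}$, and $\Gamma\ge c$ by (12).
- For an intermediate pilot, $\sqrt\Gamma\succcurlyeq h$ by (15). If $h\le w^2N^{3\epsilon}$, then $h^2/R_2\le hN^{-2\epsilon}$. Otherwise $R_1\le hN^{-2\epsilon}$.
- For a long pilot, $\sqrt\Gamma\succcurlyeq N^{4/5}$ by (8) and (12), while $R_1\le N^{1/2}$.

Lemma 8 and $w^{2m+1}\le N$ now give

$$
\|\rho\|^2\ge nR_2^{-m}/\log N\ge wN^{m-1-5m\epsilon}/\log N ,
$$

which contradicts (14).

**Step 5: the case $\Lambda>w^4$.** We construct highly conductive paths out of the plate and show that an accurate fit cannot support the resulting flux.

Fix a small $\epsilon'>0$ and call $z$ *quiet* if $u(z)^2\le\epsilon'\log N$. A vertex fails to be quiet with probability at most $N^{-\epsilon'/2}$. With $j_0=\lceil4m/\epsilon'\rceil$, whp any $j_0$ consecutive vertices in direction $\mathbf e_1$ include a quiet one.

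Extend each row of $\Sigma$ to the segment $0\le z_1-wz_m<2\ell$. These $|\Sigma|/\ell$ segments are disjoint. The first half of each lies in $\Sigma$ and the second half lies outside. Since $j_0\le r$ for large $n$, the quiet vertices of a segment form a path in the graph. It has at most $2\ell$ edges and at least $\lfloor\ell/j_0\rfloor$ vertices in each half.

On a path edge, the contributions to $D_e$ are bounded as follows. Note that $\log N\le C\log\Lambda$ in the present case.

- The cosine contributes zero.
- The half-cube contributes $o(\sqrt\Gamma)$, by (10) and (12).
- The noise contributes at most $3\sqrt{\epsilon'\log N}$, by Lemma 7.
- The plate contributes $o(\sqrt{\Gamma\log\Lambda})$. Use (11) and (12) for a short pilot, (9) and (15) for an intermediate pilot, and (8), (9) and (12) for a long pilot.

Since $\Gamma\ge c$, we may choose $\epsilon'$ so that $D_e^2/\Gamma\le\epsilon\log N+o(\log\Lambda)$. Every path edge then has

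$$
\Lambda W_e\ge(a_0/K)\,\Lambda^{1-o(1)}N^{-\epsilon}\ge w^4N^{-2\epsilon}. \tag{16}
$$

Next we convert (14) into accuracy of $\hat g$. By (13), $\hat v=\kappa(u^c-\rho)$ with $\kappa=\Lambda/\{(1+\Lambda)\alpha\}$ and $|\kappa|\le C$. Thus

$$
\hat g=(1-\kappa)x+\kappa(g+\bar u\mathbf 1+\rho).
$$

Apply the seminorm $\mathcal E_W^{1/2}$ to this identity. We have $\mathcal E_W(x)\ge cn$, while

$$
\mathcal E_W(\hat g)\le Cn/\Lambda,\qquad \mathcal E_W(g)\preccurlyeq N^{m-1},\qquad \mathcal E_W(\rho)\le2\|\rho\|^2 .
$$

Hence $|1-\kappa|\le N^{-c}$, and so $\|\hat g-g-\kappa\rho\|_\infty=o(1)$. By (14), only $o(|\Sigma|)$ vertices have $|\hat g-g|>\Delta/4$.

Let $\varphi(t)=\min\{(t-\Delta/3)_+,\Delta/3\}$ and $f=\varphi(\hat g)$. We have $g=\Delta-o(1)$ on $\Sigma$ and $g\le0$ elsewhere. So $f=(\Delta/3)\mathbf 1_\Sigma$ except at $o(|\Sigma|)$ vertices. At least half of the paths therefore contain both a vertex with $f=\Delta/3$ and a vertex with $f=0$. By (16) and the Cauchy–Schwarz inequality along each path,

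$$
\Lambda\mathcal E_W(f)\ge\frac{|\Sigma|}{2\ell}\cdot\frac{w^4N^{-2\epsilon}(\Delta/3)^2}{2\ell}\ge c|\Sigma|N^{2\epsilon}.
$$

On the other hand, $\varphi$ is nondecreasing and 1-Lipschitz, and $\Lambda L_W\hat g=\hat v$. Since $\|\hat v\|_\infty\le2\|x\|_\infty$,

$$
\Lambda\mathcal E_W(f)\le\Lambda f^\top L_W\hat g=f^\top\hat v\le C|\Sigma|\sqrt{\log N}.
$$

These two bounds are incompatible for large $N$.

Thus, whp, (14) fails for every tuning in $\mathcal T(\pi_0)$. By (2), $p_n(\hat v)\ge cn^{-1/(m+1/2)-6\epsilon}$ for all of them. Since $7\epsilon<\delta$, the theorem follows. ∎

### A.5 Proof of Theorem 4

We have $\hat v-u=(I-S)g-Su$. By (2), it suffices to bound the squared norm of each term by $n^{o(1)}wN^{m-1}$ whp. All estimates below are uniform over $\mathcal G_N(B)$.

Write $D=G+\Phi$, where $G=\nabla Qg$ and $\Phi=\nabla Qu$. By Lemma 7, $\|\Phi\|_\infty^2\le C\log N\le K$ whp.

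Let $F^+$ be the set of vertices within distance $rw\log^2N$ of $F$, so that $|F^+|\preccurlyeq wN^{m-1}$. Lemma 6(a) gives $|g-Pg|\preccurlyeq w/N$ off $F^+$, and $|G_e|\preccurlyeq w^2/N$ on edges not meeting $F^+$. Since $w^3\le N$,

$$
\|g-Pg\|^2+\sum_e\min\{1,G_e^2\}\preccurlyeq wN^{m-1}. \tag{17}
$$

By (17) and Lemma 7, $D_e=\nabla_eu+o(1)$ on all but a fraction $o(1)$ of the edges. The empirical law of $D_e^2$ therefore converges in probability to that of $2\chi_1^2$. In case (a), $\Gamma=K^{C_0}\to\infty$, so the tuning lies in $\mathcal T(\pi_0)$ whp. In case (b), $\Gamma$ converges in probability to a constant greater than 2. In both cases, whp, $\Gamma\preccurlyeq1$ and $c\le\bar d_W\le1$. Hence $\lambda\le\Lambda\le C\lambda$.

**Structural leakage.** Since $D_e^2\exp(-D_e^2/\Gamma)\le\Gamma$,

$$
W_eG_e^2\le\min\{G_e^2,\ 2\Gamma+2\Phi_e^2\}\preccurlyeq\min\{1,G_e^2\}.
$$

Also $(I-S)^2\preceq\Lambda L_W$ and $\Lambda\mu^2\le C$. By (17),

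$$
\|(I-S)g\|^2\le2\|g-Pg\|^2+2\Lambda\mu^2\sum_eW_eG_e^2\preccurlyeq wN^{m-1}.
$$

**The isotropic resolvent.** Let $S_0=(I+\lambda L_A)^{-1}$ and $s_*=2m/(m+2)$. Apply Lemmas 6 and 7 with $1/(1+\lambda)$ in place of $\mu$, so that $h\asymp w^2$. They give

$$
\|S_0\delta_0\|+\|\nabla S_0\delta_0\|_{s_*}\preccurlyeq w^{-m},\qquad \mathbb E\|\lambda\nabla S_0u\|_\infty^2\preccurlyeq1 . \tag{18}
$$

Lemma 6(b) and Young's inequality give, for all $s\in[1,\infty]$,

$$
\|\lambda\nabla S_0\nabla^\top\|_{s\to s}+\|\lambda S_0\nabla^\top\|_{s_*\to2}+\|Q\nabla^\top\|_{s_*\to2}\preccurlyeq1 . \tag{19}
$$

**Residual attenuation in case (a).** We first analyze weights built from the noise alone. Put

$$
\phi(t)=\exp(-\min\{t^2,K\}/\Gamma),\qquad W^0_e=A_e\phi(\Phi_e),\qquad S_1=(I+\lambda L_{W^0})^{-1}.
$$

The function $\phi$ is even and 1-Lipschitz, and $0\le A_e-W_e^0\le K^{1-C_0}$. The resolvent identity reads

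$$
S_1=S_0+\lambda S_0\nabla^\top\operatorname{diag}(A-W^0)\nabla S_1 . \tag{20}
$$

Choose $C_0$ so large that $K^{1-C_0}$ times the first norm in (19) is at most $1/2$. Applying $\nabla$ to (20) gives $\|\nabla S_1v\|_s\le2\|\nabla S_0v\|_s$ for every $v$ and every $s$.

Let $f=S_1u$ and $Y=\lambda\|\nabla f\|_\infty$. By (18)–(20),

$$
\|S_1\delta_0\|+\|\nabla S_1\delta_0\|_{s_*}\preccurlyeq w^{-m}\ \text{ for every }u,\qquad \mathbb EY^2\preccurlyeq1 .
$$

The map $u\mapsto f(0)$ is odd and locally Lipschitz. Almost everywhere, its gradient is

$$
S_1\delta_0-Q\nabla^\top\zeta,\qquad \zeta_e=\lambda A_e\,\phi'(\Phi_e)\,(\nabla_eS_1\delta_0)(\nabla_ef).
$$

By (19), this gradient has norm $\preccurlyeq w^{-m}(1+Y)$. The Gaussian Poincaré inequality bounds the variance by the expected squared gradient, so $\mathbb Ef(0)^2\preccurlyeq w^{-2m}$. Translation invariance and Markov's inequality give $\|f\|^2\preccurlyeq nw^{-2m}$ whp.

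Now let $f_W=(I+\lambda L_W)^{-1}u$. Then

$$
(I+\lambda L_W)(f_W-f)=\lambda\nabla^\top\operatorname{diag}(W^0-W)\nabla f .
$$

When $\|\Phi\|_\infty^2\le K$, we have $|W_e-W_e^0|\le\min\{1,|G_e|\}$. So (17) gives $\|f_W-f\|^2\preccurlyeq Y^2wN^{m-1}$. Finally, $\|Su\|\le\|f_W\|$ because $\Lambda\ge\lambda$. By (2), this proves (a).

**Residual attenuation in case (b).** Here $m=2$. Write

$$
u=S_0u+\nabla^\top J,\qquad J=\lambda\operatorname{diag}(A)\nabla S_0u .
$$

By (18), whp $\|S_0u\|^2\preccurlyeq nw^{-4}$ and $\|J\|_\infty\preccurlyeq1$.

The endpoints of each edge have at least $cK$ common neighbors. Since $K\gg\log n$, whp every edge has a common neighbor with $|u|\le1$. Reroute the flow on each edge through such a neighbor. The new flow $J'$ satisfies $\nabla^\top J'=\nabla^\top J$ and $\|J'\|_\infty\preccurlyeq1$. It is supported on edges $\{z,z'\}$ with $|u(z')|\le1$.

On such an edge not meeting $F^+$, Lemma 7 gives $|D_e|\le|u(z)|+o(\sqrt{\log N})$, and hence $D_e^2\le u(z)^2+o(\log N)$. Whp $\Gamma\ge\Gamma_0$ for a constant $\Gamma_0>2$, so $1/W_e\le n^{o(1)}e^{u(z)^2/\Gamma_0}$.

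Use $\|S\nabla^\top\|_{\rm op}\preccurlyeq1$ for the edges meeting $F^+$, and (3) for the others. This gives

$$
\|S\nabla^\top J'\|^2\le n^{o(1)}\Big\{|F^+|+\lambda^{-1}\sum_ze^{u(z)^2/\Gamma_0}\Big\}.
$$

The summands have finite mean because $\Gamma_0>2$. Hence $\|Su\|^2\le n^{o(1)}(wN+nw^{-4})$ whp, which proves (b). ∎

### A.6 Proof of Proposition 5

(a) Let $\mathcal F$ be the unitary Fourier transform, with frequencies $\xi=2\pi j/N$. Let $\rho$ be the projective residual of the control $f(L_A)x$. For some $\alpha$ and all $j\ne0$,

$$
\mathcal F\rho(j)=\mathcal Fu(j)-t_j\{\mathcal Fg(j)+\mathcal Fu(j)\},\qquad t_j=\alpha f(1-a(\xi)).
$$

Put $k=n^{1/(m+1)}$ and define

$$
\mathcal A_1=\{j:|j|\le k,\ j_1\ne0\},\qquad \mathcal A_2=\{i\mathbf e_m:\ i\text{ odd},\ C_1k\le i\le2C_1k\}.
$$

Since $rk/N\to0$, (5) shows that for a large constant $C_1$ every eigenvalue on $\mathcal A_2$ exceeds every eigenvalue on $\mathcal A_1$. We have $\mathcal Fg=0$ on $\mathcal A_1$ and $|\mathcal Fg|^2\ge cn/k^2=ck^{m-1}$ on $\mathcal A_2$. Whp, $\sum_{\mathcal A_1}|\mathcal Fu|^2\ge ck^m$ and $\|\mathcal Fu\|_\infty^2\le C\log n$.

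If $t_j\le1/2$ throughout $\mathcal A_1$, those frequencies give $\|\rho\|^2\ge ck^m$. Otherwise $\alpha>0$, and monotonicity gives $t_j>1/2$ throughout $\mathcal A_2$. Those frequencies then give $\|\rho\|^2\ge ck\cdot k^{m-1}$. In both cases $p_n\ge ck^m/n=cn^{-1/(m+1)}$.

(b) Let $\mathrm{TV}(g)$ be the sum of absolute differences of $g$ over the nearest-neighbor edges of $\{0,\dots,N-1\}^m$. Corollaries 5 and 7 of [9] show that the total variation denoiser, with the penalty specified there, satisfies

$$
n^{-1}\|\hat g-g\|^2\le C\,\{1+\mathrm{TV}(g)\}\,n^{-1}\log^2(en/\eta)
$$

with probability at least $1-2\eta$. On $\mathcal G_N(B)$ we have $\mathrm{TV}(g)\le CN^{m-1}$. Taking $\eta=1/n$ proves the claim. ∎

## References

[1] R. Wu, Z. Chen, H. Xie, D. Lian, E. Chen, Learning generated controls under fractured geometry: Projective residualization and variation-allocation frontiers, arXiv:2606.14636 (2026).

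[2] W. K. Newey, J. L. Powell, F. Vella, Nonparametric estimation of triangular simultaneous equations models, Econometrica 67 (1999).

[3] P. Perona, J. Malik, Scale-space and edge detection using anisotropic diffusion, IEEE Trans. Pattern Anal. Mach. Intell. 12 (1990).

[4] F. Catté, P.-L. Lions, J.-M. Morel, T. Coll, Image selective smoothing and edge detection by nonlinear diffusion, SIAM J. Numer. Anal. 29 (1992).

[5] A. P. Korostelev, A. B. Tsybakov, Minimax Theory of Image Reconstruction, Springer, 1993.

[6] E. Arias-Castro, D. L. Donoho, Does median filtering truly preserve edges better than linear filtering?, Ann. Statist. 37 (2009).

[7] E. Arias-Castro, J. Salmon, R. Willett, Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods, SIAM J. Imaging Sci. 5 (2012).

[8] A. Maleki, M. Narayan, R. G. Baraniuk, Suboptimality of nonlocal means for images with sharp edges, Appl. Comput. Harmon. Anal. 33 (2012).

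[9] J.-C. Hütter, P. Rigollet, Optimal rates for total variation denoising, COLT 2016, arXiv:1603.09388.

[10] V. Sadhanala, Y.-X. Wang, R. J. Tibshirani, Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers, NeurIPS 2016.

[11] A. Green, S. Balakrishnan, R. J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs, AISTATS 2021.

[12] A. Naddaf, T. Spencer, Estimates on the variance of some homogenization problems, preprint (1998).

[13] A. Gloria, F. Otto, An optimal variance estimate in stochastic homogenization of discrete elliptic equations, Ann. Probab. 39 (2011).

[14] N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963).

[15] R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.
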